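# CAUCHY ACTIVATIONS MATCH EVERY FIXED DICTIONARY ON SHIFT-STABLE CLASSES, UP TO A POLYNOMIAL FACTOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Experiments with fixed-feature solvers rank Cauchy, tanh, sine, radial, and Chebyshev dictionaries differently from one problem to the next. We prove a comparison theorem that covers all dictionaries. For every $n$-dimensional space $V$ of functions on $[-1,1]^d$, one dictionary of $O_d(n)$ product Cauchy features matches $V$ on every bounded class that is stable under shifts of Chebyshev coefficients. The match is in worst-case Chebyshev-weighted $L^2$ error, up to a factor polynomial in $n$ and any prescribed positive tolerance. The poles depend on $V$ and the tolerance, and not on the class. As a consequence, the exponential order of the best Cauchy approximation of an arbitrary bounded class is determined by the Kolmogorov widths of its shifts. A factor of order $\sqrt n$ is unavoidable, however many poles are allowed. In one dimension, $O(n\log n)$ poles reduce the factor to an absolute constant on all shift-stable ellipsoids.

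## 1 INTRODUCTION

A fixed-feature solver commits to its trial space before it sees the data. The same space must then serve targets of different smoothness, with singularities in different places. Optimality for one prescribed class says little about this situation, since a dictionary can give up accuracy on one class to gain it on another.

Cauchy feature collocation (Anonymous, n.d.) makes the issue concrete. That work uses products of factors $(\xi_j-x_j)^{-1}$ with poles on a tensor grid, and proves geometric approximation of targets holomorphic beyond the pole contours. It then compares five dictionaries under a common solver. Cauchy features lead on one output, Chebyshev polynomials on another, and sine features on a third. This raises a structural question. When another dictionary wins, does its activation offer something that Cauchy features lack, or were the poles in the wrong places?

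We answer the question up to a constant factor in size and a polynomial factor in error. Cauchy features are joint eigenvectors of the shifts of Chebyshev coefficients. A Cauchy space that approximates a target therefore approximates all of its shifts. Theorem 4.1 shows that this is the only obstruction. Given any $n$ functions, there are $O_d(n)$ Cauchy features that approximate *every* target whose shifts are approximated by the given functions. No assumption is made on their activation, smoothness, or conditioning. The result applies simultaneously to Sobolev, Gevrey, and analytic coefficient classes, and to mixtures of poles on arbitrary sets.

Tensor grids cannot give this result, because they can require $n^d$ features. Our poles come from the common zeros of $d$ random rational functions that are nearly orthogonal to the given dictionary. There are polynomially many such zeros. A curvature estimate shows that only $O_d(n)$ of them lie where the dictionary is concentrated, and an interpolation argument removes the others.

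## 2 RELATED WORK

**Fixed dictionaries.** Networks with Cauchy activations are studied by Li et al. (2025) and Zhang et al. (2026). Recent results for fixed features include sharp Sobolev rates for analytic activations (Li et al., 2026) and spectral convergence of random features (Ming & Yu, 2026). Huybrechs (2026) compares rational functions with piecewise polynomials. These results concern specified dictionaries and scales of smoothness. Here the competitor is arbitrary, and its replacement is chosen before the class.

**Rational approximation and widths.** In one variable, Adamyan et al. (1971) construct optimal rational approximants to a given Hankel operator. Fisher & Micchelli (1980) express the widths of a given Hardy class through Blaschke products, and we use their antipodal argument. In both theories the poles are adapted to the operator or class at hand. On the polydisc, Cotlar & Sadosky (1995) treat big Hankel operators using tensor products of Blaschke products. Harmouch et al. (2017) decompose multivariate Hankel operators of finite rank.

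**Subset selection.** Spans of members of a family approximate that family almost as well as arbitrary subspaces do (Binev et al., 2011). Neumayer & Ullrich (2026) obtain a sharp oversampled bound from kernel $D$-optimal designs. Proposition 4.4 adapts determinant maximization to ridge collocation. This method controls mixtures of poles through the total variation of their residues. Theorem 4.1 requires no such representation.

**Complete intersections and random zeros.** The algebraic model for our construction is the inequality of Lech (1960). It implies that $d$ generic elements of a local ideal of codimension $n$ in $d$ variables generate an ideal of codimension at most $d!\,n$. We prove a statement of this type with norm bounds, for subspaces that need not be ideals. The classical ingredients are Weierstrass-type division, Bezoutian determinants, and the Kac–Rice formula (Edelman & Kostlan, 1995; Azaïs & Wschebor, 2009).

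## 3 A SHIFT STRUCTURE FOR CAUCHY ACTIVATIONS

**Coefficients and norm.** Let $\mu$ be the product arcsine probability measure on $[-1,1]^d$, and let $T_\alpha$ be the tensor Chebyshev polynomials. For complex-valued $f\in L^2(\mu)$, set
$$
a_\alpha(f)=\int fT_\alpha\,d\mu,\qquad \|f\|^2=\sum_{\alpha\in\mathbb N_0^d}|a_\alpha(f)|^2 .
$$
Then $\|f\|\le\|f\|_{L^2(\mu)}\le 2^{d/2}\|f\|$. Distances between functions refer to $\|\cdot\|$.

**Cauchy features and shifts.** For $\xi\in(\mathbb C\setminus[-1,1])^d$, let
$$
\phi_\xi(x)=\prod_{j=1}^d(\xi_j-x_j)^{-1}.
$$
A *Cauchy space with $m$ poles* is the span of at most $m$ such features. For a real target one may take the real part of the approximant, which uses two real columns per pole.

Write $\xi_j=(\zeta_j+\zeta_j^{-1})/2$ with $0<|\zeta_j|<1$. The Poisson series gives
$$
a_\alpha(\phi_\xi)=\zeta^\alpha\prod_{j=1}^d\frac{2\zeta_j}{1-\zeta_j^2}.\tag{1}
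$$
Define the contractions $S^\beta$ by $a_\alpha(S^\beta f)=a_{\alpha+\beta}(f)$. Then $S^\beta\phi_\xi=\zeta^\beta\phi_\xi$, so every Cauchy space $\mathcal R$ satisfies
$$
\operatorname{dist}(S^\beta f,\mathcal R)\le\operatorname{dist}(f,\mathcal R).\tag{2}
$$

**Shift-stable classes.** A class $\mathcal F$ is *shift-stable* if $S^\beta\mathcal F\subset\mathcal F$ for all $\beta\in\mathbb N_0^d$. One example is $\{f:\sum_\alpha w_\alpha|a_\alpha(f)|^q\le1\}$, for any $q>0$ and weights nondecreasing in each index. Such weights describe isotropic, anisotropic, and mixed smoothness of Sobolev, Gevrey, or analytic type. Another example consists of the mixtures $\int_\Xi\phi_\xi\,d\nu(\xi)$ with $\int w\,d|\nu|\le1$, for any compact pole set $\Xi$ and positive continuous weight $w$. Sums, unions, and intersections preserve shift stability.

**Accuracy of a dictionary.** For a subspace $V$ and a bounded class $\mathcal F$, write
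$$
E(V,\mathcal F)=\sup_{f\in\mathcal F}\operatorname{dist}(f,V),\qquad \|\mathcal F\|=\sup_{f\in\mathcal F}\|f\|.
$$
The Kolmogorov width $\sigma_n(\mathcal F)$ is the infimum of $E(V,\mathcal F)$ over $\dim V\le n$. The Cauchy width $\kappa_n(\mathcal F)$ is the infimum over Cauchy spaces with $n$ poles.

## 4 REPLACING A DICTIONARY BY CAUCHY FEATURES

We state the general theorem and then give two settings in which its polynomial factor becomes a constant. All proofs are in Appendix A.

**One pole set for all targets.** The main inequality is a converse to (2), with an arbitrary subspace on the right.

**Theorem 4.1** (Cauchy replacement of an arbitrary dictionary)**.** *For every $d\ge1$ there is an integer $C_d$ with the following property, where $A_d=2(d+1)^2+1$. Let $n\ge1$, let $V\subset L^2(\mu)$ have dimension at most $n$, and let $\eta>0$. There is a Cauchy space $\mathcal R$ with $C_dn$ poles such that every $f\in L^2(\mu)$ satisfies*
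$$
\operatorname{dist}(f,\mathcal R)\le C_d\,n^{A_d}\sup_{\beta\in\mathbb N_0^d}\operatorname{dist}(S^\beta f,V)+\eta\|f\|.\tag{3}
$$
*In particular, for all bounded shift-stable classes $\mathcal F$ simultaneously,*
$$
E(\mathcal R,\mathcal F)\le C_d\,n^{A_d}E(V,\mathcal F)+\eta\|\mathcal F\|.\tag{4}
$$

Neither the number of poles nor the factor depends on $\eta$. Some tolerance is needed because the constant function is a limit of Cauchy sums but is not one itself.

The theorem also has a form that controls derivatives. Fix $\rho>1$ and apply it to the sequences $(\rho^{|\alpha|}a_\alpha)$. For $V$ and $f$ of finite norm $\|(\rho^{|\alpha|}a_\alpha)\|_{\ell^2}$, inequality (3) then holds in that norm, with $S^\beta$ replaced by $\rho^{|\beta|}S^\beta$. This norm dominates a multiple of each $C^k$ norm on the cube.

**Arbitrary classes.** Inequalities (2) and (3) together describe what fixed Cauchy features achieve on classes that need not be shift-stable.

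**Corollary 4.2** (Cauchy widths and widths of shifts)**.** *For a bounded class $\mathcal F$, let $\mathcal F^\sharp=\{S^\beta f:f\in\mathcal F,\ \beta\in\mathbb N_0^d\}$. Then*
$$
\sigma_n(\mathcal F^\sharp)\le\kappa_n(\mathcal F),\qquad \kappa_{C_dn}(\mathcal F)\le C_d\,n^{A_d}\sigma_n(\mathcal F^\sharp).
$$
*Hence, for each $\gamma>0$, one has $\kappa_n(\mathcal F)=O(e^{-cn^\gamma})$ for some $c>0$ if and only if $\sigma_n(\mathcal F^\sharp)=O(e^{-c'n^\gamma})$ for some $c'>0$.*

Another activation can therefore attain a better exponent $\gamma$ only when adjoining the shifts makes the class harder for every linear space.

**Finite smoothness.** A polynomial factor matters when errors decay algebraically. In one dimension it can be removed for Hilbert-type classes. An *ellipsoid* is the image of the unit ball of a Hilbert space under a bounded linear map into $L^2(\mu)$.

**Theorem 4.3** (Constant-factor replacement in one dimension)**.** *There is an absolute constant $C$ with the following property. Let $d=1$, $\dim V\le n$, and $\eta>0$. There is a Cauchy space $\mathcal R$ with at most $Cn\log(2n)$ poles such that every shift-stable ellipsoid $\mathcal F$ satisfies*
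$$
E(\mathcal R,\mathcal F)\le C\,E(V,\mathcal F)+\eta\|\mathcal F\|.
$$

**Ridge collocation for pole mixtures.** For mixtures of poles, subset selection gives a direct comparison of fitted objectives. Let $A$ map a function to a finite vector of weighted linear PDE, boundary, and initial collocation values. Let $\Xi\subset(\mathbb C\setminus[-1,1])^d$ be compact and nonempty. Define the columns $x_\xi=s(\xi)A\phi_\xi$, where $s$ is any continuous scaling.

**Proposition 4.4** (Replacement under the ridge objective)**.** *Let $A$ be defined on $V$, let $\dim V\le n\le m$, and let $\lambda>0$. There are $\xi^1,\dots,\xi^m\in\Xi$, possibly repeated, such that for every complex measure $\nu$ on $\Xi$ and $y=\int x_\xi\,d\nu(\xi)$,*
$$
\min_{c\in\mathbb C^m}\Big(\Big\|\sum_kc_kx_{\xi^k}-y\Big\|_2^2+\lambda\|c\|_2^2\Big)^{1/2}
\le\frac{m+1}{m+1-n}\int\big(\operatorname{dist}(x_\xi,AV)^2+\lambda\big)^{1/2}d|\nu|(\xi).
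$$

Take $m=2n$ and consider the mixtures of total variation at most one on any subset of $\Xi$. Their ridge residual is at most twice the worst unregularized residual of $V$ on that class, plus $2\sqrt\lambda$. No relation between the selected poles and the singularities of the target is required.

## 5 LIMITS OF REPLACEMENT

Both a polynomial error factor and a dimension-dependent pole count are necessary in Theorem 4.1.

**Theorem 5.1** (Necessary losses)**.** *Let $d\ge1$.*

*(i) For all $n,m\ge1$ there are an $n$-dimensional space $V$ and a function $f$ with*
$$
\|f\|=\sqrt n,\qquad \sup_\beta\operatorname{dist}(S^\beta f,V)\le2,
$$
*such that $\operatorname{dist}(f,\mathcal R)\ge\sqrt n/2$ for every Cauchy space $\mathcal R$ with $m$ poles.*

*(ii) If Theorem 4.1 holds with $Cn$ poles and any finite error factor, then $C\ge2^{d-1}/(d+1)$.*

Part (ii) uses the dimension count that separates cactus rank from Waring rank (Bernardi & Ranestad, 2013).

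**Tensor grids.** Let $V$ be spanned by $n$ Cauchy features whose poles differ in every coordinate. Restricting their coefficients to a coordinate axis gives $n$ independent geometric sequences. For small $\eta$, a tensor grid satisfying (3) must therefore have at least $n$ poles in each coordinate. It has at least $n^d$ features, compared with $O_d(n)$ in Theorem 4.1.

## 6 DISCUSSION AND CONCLUSION

Every fixed dictionary has a Cauchy replacement of proportional size that retains its accuracy, up to a polynomial factor and a prescribed tolerance, on all shift-stable classes at once. At exponential scales, choosing an activation for these classes reduces to choosing poles.

Theorems 4.1 and 4.3 concern best approximation and give no bound on coefficient size. Proposition 4.4 controls the coefficients, but only for pole mixtures. Our results leave the optimal exponent in (3) between $1/2$ and $A_d$. We do not know whether the logarithm in Theorem 4.3 is needed.

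## REFERENCES

V. M. Adamyan, D. Z. Arov, and M. G. Krein. Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem. *Math. USSR-Sbornik*, 15:31–73, 1971.

Anonymous. Cauchy activations for direct solution of linear PDEs. Manuscript under review, n.d.

J.-M. Azaïs and M. Wschebor. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

A. Bernardi and K. Ranestad. On the cactus rank of cubic forms. *J. Symbolic Comput.*, 50:291–297, 2013.

P. Binev, A. Cohen, W. Dahmen, R. DeVore, G. Petrova, and P. Wojtaszczyk. Convergence rates for greedy algorithms in reduced basis methods. *SIAM J. Math. Anal.*, 43:1457–1472, 2011.

M. Cotlar and C. Sadosky. Two distinguished subspaces of product BMO and the Nehari–AAK theory for Hankel operators on the torus. arXiv:math/9512212, 1995.

A. Edelman and E. Kostlan. How many zeros of a random polynomial are real? *Bull. Amer. Math. Soc.*, 32:1–37, 1995.

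S. D. Fisher and C. A. Micchelli. The $n$-width of sets of analytic functions. *Duke Math. J.*, 47:789–801, 1980.

J. Harmouch, H. Khalil, and B. Mourrain. Structured low rank decomposition of multivariate Hankel matrices. arXiv:1701.05805, 2017.

D. Huybrechs. How different is rational approximation from piecewise polynomial approximation? arXiv:2608.11120, 2026.

C. Lech. Note on multiplicities of ideals. *Ark. Mat.*, 4:63–86, 1960.

J. Li, T. Mao, and J. Xu. Sharp Sobolev approximation on general domains by linearized shallow networks with analytic activations. arXiv:2608.18520, 2026.

X. Li, Z. Xia, and H. Zhang. Cauchy activation function and XNet. *Neural Networks*, 188:107375, 2025.

P. Ming and H. Yu. Spectral convergence of random feature method in multiple dimensions. arXiv:2609.03401, 2026.

S. Neumayer and T. Ullrich. A sharp bound for sampling widths in the uniform norm: kernel $D$-optimal designs and oversampling. arXiv:2609.15556, 2026.

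W. Rudin. Some theorems on Fourier coefficients. *Proc. Amer. Math. Soc.*, 10:855–859, 1959.

S. Treil. A remark on the reproducing kernel thesis for Hankel operators. *St. Petersburg Math. J.*, 26:479–485, 2015.

H.-K. Zhang, X. Li, S. Yang, and Z. J. Xia. CauchyNet: Compact and data-efficient learning using holomorphic activation functions. In *International Conference on Machine Learning*, 2026.

## A PROOFS

Constants implied by $\lesssim$ depend only on $d$.

### A.1 Reduction to a seminorm inequality

Identify $f$ with $\sum_\alpha a_\alpha(f)z^\alpha$ in the Hardy space $H^2=H^2(\mathbb D^d)$. Then $S^\beta$ is the adjoint of multiplication by $z^\beta$. Write $P_E$ for the orthogonal projection onto $E$, and set
$$
k_\zeta(z)=\prod_j(1-\bar\zeta_jz_j)^{-1},\qquad K(\zeta)=\|k_\zeta\|^2=\prod_j(1-|\zeta_j|^2)^{-1},\qquad \hat k_\zeta=\frac{k_\zeta}{\|k_\zeta\|}.
$$
By (1), Cauchy spaces are the spans of kernels $k_\zeta$ with $\zeta$ in a finite set $\Lambda\subset(\mathbb D\setminus\{0\})^d$. The orthogonal complement of such a span consists of the functions vanishing on $\Lambda$.

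For $0<\theta\le1$, call a seminorm $p$ on $H^2$ *admissible* for $(V,\theta)$ if
$$
p(z_jg)\le p(g),\qquad p(g)\le\theta^{-1}\|g\|\quad(g\in H^2),\qquad p(g)\le\|g\|\quad(g\perp V).\tag{5}
$$
Let $\|\psi\|_{\mathcal A}$ be the sum of the moduli of the Taylor coefficients of $\psi$. The first two conditions imply
$$
p(\psi g)\le\|\psi\|_{\mathcal A}\,p(g).\tag{6}
$$

**Theorem A.1** (Seminorm inequality)**.** *Let $\dim V\le n$ and $0<\theta\le1$. There is $\Lambda\subset(\mathbb D\setminus\{0\})^d$ with $|\Lambda|\lesssim n$ such that $p(g)\lesssim n^{A_d}\|g\|$ for every admissible $p$ and every $g\in H^2$ vanishing on $\Lambda$.*

*Proof of Theorem 4.1 and Corollary 4.2.* For $f\ne0$, put $\varepsilon=\sup_\beta\operatorname{dist}(S^\beta f,V)+\theta\|f\|$. The seminorm
$$
p(g)=\varepsilon^{-1}\sup_\beta|\langle g,S^\beta f\rangle|
$$
is admissible. For $\mathcal R=\operatorname{span}\{k_\zeta:\zeta\in\Lambda\}$, Theorem A.1 gives
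$$
\operatorname{dist}(f,\mathcal R)=\sup\{|\langle g,f\rangle|:\ g|_\Lambda=0,\ \|g\|=1\}\lesssim n^{A_d}\varepsilon .
$$
Choosing $\theta$ small in terms of $n,d,\eta$ proves (3), and (4) follows.

The first inequality of the corollary follows from (2). The second follows from (3) by letting $\eta\to0$ and taking the infimum over $V$. Monotonicity of the widths gives the equivalence of rates. □

### A.2 Three lemmas

Say that $\psi$ has *degree at most $D$* if $\psi=P(z)/\prod_jq_j(z_j)$, where the polynomials have degree at most $D$ in each variable and no $q_j$ vanishes on $\overline{\mathbb D}$.

**Lemma A.2** (Coefficient sums)**.** *If $\psi$ has degree at most $D$, then $\|\psi\|_{\mathcal A}\le2^d(D+1)^d\|\psi\|_\infty$.*

*Proof.* For fixed denominators, these functions form a space of dimension $(D+1)^d$ that is invariant under every $S^\beta$. The matrix $(\psi_{\alpha+\beta})$ of Taylor coefficients therefore has rank at most $(D+1)^d$. Its operator norm is at most $\|\psi\|_\infty$. Every coefficient occurs on one of the $2^d$ diagonals $\beta-\alpha\in\{0,1\}^d$. The $\ell^1$ norm of each diagonal is at most the trace norm. □

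Let $b_a(z)=(z-a)/(1-\bar az)$. Give $\mathbb D^d$ the metric $\max_j|b_{x_j}(z_j)|$, with open balls $\mathbb B(x,t)$. Volumes refer to the invariant measure $K^2\,dA$, where $dA$ is Lebesgue measure.

**Lemma A.3** (Concentration set of a subspace)**.** *For a finite-dimensional subspace $E\subset H^2$, the set*
$$
U_E=\{z:\|P_Ek_z\|^2>K(z)/2\}
$$
*is covered by $\lesssim\dim E$ balls of radius $1/2$ whose centers lie in $U_E$ and are $1/2$-separated.*

*Proof.* Let $x^1,\dots,x^m\in U_E$ be $1/2$-separated, and set $u_i=\hat k_{x^i}$. The balls $\mathbb B(x^l,1/4)$ are disjoint. On each of them, $1-|z_j|^2$ and $|1-x^i_j\bar z_j|$ vary by bounded factors. Hence
$$
\sum_l|\langle u_i,u_l\rangle|^2K(x^l)^{-1/2}
\lesssim\frac1{K(x^i)}\prod_j\int_{\mathbb D}\frac{(1-|z|^2)^{-1/2}}{|1-x^i_j\bar z|^2}\,dA(z)
\lesssim K(x^i)^{-1/2}.
$$
The last step uses $\int_0^1(1-t)^{-1/2}(1-rt)^{-1}dt\lesssim(1-r)^{-1/2}$.

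By Schur's test, the matrix $(|\langle u_i,u_l\rangle|^2)$ has norm $\lesssim1$. Thus $T=\sum_iu_iu_i^*$ satisfies $\|T\|_{\mathrm{HS}}^2\lesssim m$, and
$$
m/2\le\operatorname{tr}(P_ET)\lesssim\sqrt{m\dim E}.
$$
So $m\lesssim\dim E$, and a maximal separated set gives the cover. □

Let $\Theta_j(z_j)$, $1\le j\le d$, be Blaschke products of degree $D$ with denominators $q_j$. Let $\mathcal H_j$ be the orthogonal complement of $\sum_{i<j}\Theta_iH^2$. The *tensor space* $\mathcal T=\mathcal H_{d+1}$ consists of the functions $P/\prod_jq_j$ with $P$ of degree less than $D$ in each variable. Tensoring the one-variable identities gives
$$
\mathcal H_j=\mathcal H_{j+1}\oplus\Theta_j\mathcal H_j,\qquad
\|P_{\mathcal T}k_z\|^2=K(z)\prod_j\big(1-|\Theta_j(z_j)|^2\big).\tag{7}
$$

**Lemma A.4** (Stable division)**.** *Let $F_j=\Theta_j+r_j$, where $r_j$ is holomorphic on $\mathbb D^d$ and $\|r_j\|_\infty\le1/(2d)$. Suppose that $F=(F_1,\dots,F_d)$ has nonsingular Jacobian at each point of its zero set $Z\subset\mathbb D^d$. Then $|Z|=D^d$, and every $g\in H^2$ vanishing on $Z$ has the form $g=\sum_jF_jg_j$ with $\|g_j\|\le2\|g\|$.*

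*Proof.* Consider the map
$$
\mathcal T\oplus\mathcal H_1\oplus\dots\oplus\mathcal H_d\to H^2,\qquad(g_0,\dots,g_d)\mapsto g_0+\sum_jF_jg_j .
$$
By (7), it differs from a unitary by an operator of norm at most $1/2$. It therefore has an inverse of norm at most $2$. Let $Rg=g_0$ be the first component of that inverse.

We show by induction on $j$ that $R(F_jg)=0$ for all $g\in H^2$. Write $g=g'+\sum_{i<j}\Theta_ig_i$ with $g'\in\mathcal H_j$ and $\|g_i\|\le\|g\|$. Then
$$
F_jg=F_jg'+\sum_{i<j}F_iF_jg_i-\sum_{i<j}F_jr_ig_i .
$$
The map $R$ annihilates the first term by definition and the second by induction. The norm $t$ of $g\mapsto R(F_jg)$ thus satisfies $t\le t/2$, so $t=0$. Consequently $\mathcal N=\ker R$ equals $\sum_jF_jH^2$.

The space $\mathcal N^\perp$ has dimension $D^d$ and is invariant under the commuting operators $S^\beta$. It splits into joint generalized eigenspaces. Each of them contains a joint eigenvector, which must be a multiple of some $k_\zeta$. Moreover, $k_\zeta\in\mathcal N^\perp$ exactly when $\zeta\in Z$.

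Let $v$ lie in the generalized eigenspace containing $k_\zeta$. The functional $\langle\cdot,v\rangle$ annihilates a power of the maximal ideal at $\zeta$, so it depends only on a finite jet there. It also annihilates each $F_jH^2$. Since the $F_j$ are local coordinates at $\zeta$, it is a multiple of evaluation at $\zeta$. Hence $\mathcal N^\perp=\operatorname{span}\{k_\zeta:\zeta\in Z\}$, which proves both claims. □

### A.3 Proof of the seminorm inequality

Every object constructed below depends only on $V$, $n$, and $\theta$.

**Step 1: reduction to a tensor space.** Any $k$ weak-$*$ continuous linear functionals on $H^\infty(\mathbb D)$ annihilate a common Blaschke product of degree at most $k$. This is the argument of Fisher & Micchelli (1980). Minimal-norm interpolation gives an odd, weak-$*$ continuous map from the unit sphere of $\mathbb C^{k+1}$ to these Blaschke products, and the Borsuk–Ulam theorem applies.

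Apply this to the functionals $\psi\mapsto\langle\psi(z_j)v,v'\rangle$, with $v,v'$ in a basis of $V$. We obtain $B_j(z_j)$ of degree at most $n^2$ with $B_jV\perp V$. By (5), (6), and the one-variable case of Lemma A.2,
$$
p(B_jg)\le p(B_jP_Vg)+p(B_jP_{V^\perp}g)\le(1+\|B_j\|_{\mathcal A})\|g\|\lesssim n^2\|g\|.
$$
Multiplication by powers of $z_j$ preserves this bound, so we may take $\deg B_j=n^2$.

Let $\mathcal T_0$ be the tensor space of the $B_j$. By (7), $p\lesssim n^2\|\cdot\|$ on $\mathcal T_0^\perp$, and hence on
$$
(P_{\mathcal T_0}V)^\perp=(\mathcal T_0\cap V^\perp)\oplus\mathcal T_0^\perp .
$$
Replace $V$ by $P_{\mathcal T_0}V$ and divide $p$ by a constant multiple of $n^2$. Then (5) holds again, and $V\subset\mathcal T_0$. We restore the factor $n^2$ at the end.

Put $U=U_V$, and take its cover by balls $\mathbb B(x^i,1/2)$ from Lemma A.3. By (7), $|B_j|^2<1/2$ on $U$. The Schwarz–Pick lemma gives
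$$
|B_j|\le0.96\quad\text{on }Y=\bigcup_i\mathbb B(x^i,3/4).\tag{8}
$$

**Step 2: a random system.** Let $L=\lceil C_1\log(2n)\rceil$, with $C_1=C_1(d)$ chosen below. Put
$$
\Theta_j=B_j^L,\qquad D=Ln^2,\qquad Q=D^d .
$$
The tensor space $\mathcal T$ of the $\Theta_j$ has dimension $Q$ and contains $V$.

By the Fejér–Riesz theorem there are polynomials $\tilde q_j$ of degree less than $D$, zero-free on $\overline{\mathbb D}$, with $|\tilde q_j/q_j|^2=|\Theta_j'|$ on the unit circle. Set $h=\prod_j\tilde q_j/q_j$. On the torus, $|h|^2$ is the diagonal of the reproducing kernel of $\mathcal T$. Thus $\|h\|^2=Q$, and $|g|\le\|g\|\,|h|$ on the torus for $g\in\mathcal T$. The maximum principle and Lemma A.2 give
$$
|h|^2\le QK,\qquad\|g/h\|_\infty\le\|g\|,\qquad\|g/h\|_{\mathcal A}\lesssim Q\|g\|\quad(g\in\mathcal T).\tag{9}
$$

Let $G_j$ be standard complex Gaussian vectors in $\mathcal T$ and let $\gamma_j$ be standard complex Gaussian scalars, all independent. Choose $C_0=C_0(d)$ so that, with probability at least $3/4$,
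$$
\|G_j\|\le C_0\sqrt Q,\qquad C_0^{-1}\le|\gamma_j|\le C_0\qquad(1\le j\le d).\tag{10}
$$
With $M=2dC_0^2\sqrt Q$ and $\Pi=I-(1-\theta)P_V$, define
$$
w_j=M\gamma_j\Theta_jh+\Pi G_j .
$$
The variance of $w_j(z)$ is
$$
K_j(z)=M^2|\Theta_j(z_j)h(z)|^2+\|P_{\mathcal T}k_z\|^2-(1-\theta^2)\|P_Vk_z\|^2>0 .
$$

Choose $C_1$ so that $M^2Q\,(0.96)^{2L}\le1$ and $(1-0.96^{2L})^d\ge3/4$ for every $n$. Let
$$
X=\{z:\|P_{\mathcal T}k_z\|^2\ge3K(z)/4\}.
$$
Then (7)–(9) and Lemma A.3 give
$$
Y\subset X,\qquad K_j\le2K\ \text{on }Y,\qquad K_j\ge K/4\ \text{on }X\setminus U,\qquad\operatorname{vol}X\lesssim Q.\tag{11}
$$

Let $Z$ be the zero set of $w=(w_1,\dots,w_d)$ in $\mathbb D^d$. Since all variances are positive, almost surely every zero has nonsingular Jacobian. For measurable $\Psi\ge0$, the Kac–Rice formula (Azaïs & Wschebor, 2009, Chapter 6) states that
$$
\mathbb E\sum_{\zeta\in Z}\Psi(\zeta,w)=\int_{\mathbb D^d}\frac{\mathbb E\big[\Psi(z,w)\,|\det w'(z)|^2\ \big|\ w(z)=0\big]}{\pi^d\prod_jK_j(z)}\,dA(z).\tag{12}
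$$
In particular, almost surely no zero has a vanishing coordinate.

**Step 3: few zeros lie in $U$.** Write $dd^c=\frac{i}{2\pi}\partial\bar\partial$, $\omega=dd^c\log K$, and $\omega_j=dd^c\log K_j\ge0$. The form $\omega^d$ is a constant multiple of the invariant measure. Conditionally on $w(z)=0$, the rows of $w'(z)$ are independent and have covariance matrices $K_j(\partial_a\bar\partial_b\log K_j)_{a,b}$. Expanding $|\det w'|^2$ in (12) shows that the expected counting measure of $Z$ is $\omega_1\wedge\dots\wedge\omega_d$.

Fix a smooth $\chi_0$ with values in $[0,1]$, equal to one on $\mathbb B(0,1/2)$ and compactly supported in $\mathbb B(0,2/3)$. Transport it to each center $x^i$ by an automorphism to obtain $\chi_i$, and put $\chi=1-\prod_i(1-\chi_i)$. The supports have bounded overlap because the centers are separated. Hence $\chi=1$ on the open set $U$, the support of $\chi$ has volume $\lesssim n$, and $\pm dd^c\chi\lesssim\omega$. Telescoping and Stokes' theorem give
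$$
\int\chi\,\omega_1\wedge\dots\wedge\omega_d=\int\chi\,\omega^d+\sum_{j=1}^d\int\log\frac{K_j}{K}\;dd^c\chi\wedge\omega_1\wedge\dots\wedge\omega_{j-1}\wedge\omega^{d-j}.\tag{13}
$$

Let $x\in\operatorname{supp}dd^c\chi$. Then $x\notin U$ and $\mathbb B(x,1/12)\subset Y$. By (11), $|\log(K_j/K)|\le\log4$ at $x$.

We also have $\omega_j\lesssim\omega$ at $x$. To see this, write $K_j=\|v_j\|^2$ with $v_j$ holomorphic and vector-valued. Let $\tau$ be the coordinatewise Möbius involution exchanging $0$ and $x$. The holomorphic map $\tilde v=\hat k_x\cdot(v_j\circ\tau)$ satisfies
$$
\|\tilde v\|^2=K\cdot\big((K_j/K)\circ\tau\big).
$$
By (11), $\|\tilde v\|\lesssim1$ on $\mathbb B(0,1/12)$ and $\|\tilde v(0)\|\ge1/2$. Cauchy's estimates therefore bound $\tau^*\omega_j=dd^c\log\|\tilde v\|^2$ at the origin. Since $\tau^*\omega=\omega$, the claim follows.

Every term on the right of (13) is now $O_d(n)$. Thus
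$$
\mathbb E|Z\cap U|\lesssim n,\tag{14}
$$
with a constant independent of $\theta$.

**Step 4: the other zeros are well conditioned.** In (12), take $\Psi=\mathbf 1_{X\setminus U}K^{d+2}|\det w'|^{-2}$, with value zero where the determinant vanishes. The determinants cancel, and (11) gives
$$
\mathbb E\sum_{\zeta\in(Z\cap X)\setminus U}\frac{K(\zeta)^{d+2}}{|\det w'(\zeta)|^2}\lesssim\operatorname{vol}X\lesssim Q.\tag{15}
$$
By Markov's inequality, with probability at least $1/4$, (10) holds and the random quantities in (14) and (15) are at most four times their bounds. Fix such an outcome that also has the two almost sure properties of Step 2. Set
$$
\Lambda=Z\cap U,\qquad y_j=\frac{\Pi G_j}{M\gamma_j}\in\mathcal T,\qquad F_j=\frac{w_j}{M\gamma_jh}=\Theta_j+\frac{y_j}{h}.
$$
Then $|\Lambda|\lesssim n$.

By (9) and (10), $\|y_j/h\|_\infty\le1/(2d)$. Thus Lemma A.4 applies and $|Z|=Q$. Also $|\Theta_j|\le1/(2d)$ on $Z$, so $Z\subset X$ by (7).

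Put $J(\zeta)=|\det F'(\zeta)|/K(\zeta)$. Since $|M\gamma_jh|^2\lesssim Q^2K$, we have $|\det w'|^2\lesssim Q^{2d}K^{d+2}J^2$ on $Z$. Hence $\sum_{Z\setminus\Lambda}J^{-2}\lesssim Q^{2d+1}$, and Cauchy–Schwarz gives
$$
\sum_{\zeta\in Z\setminus\Lambda}J(\zeta)^{-1}\lesssim Q^{d+1}.\tag{16}
$$

**Step 5: functions vanishing on $Z$.** Let $p$ be admissible. Since $\Pi=P_{V^\perp}+\theta P_V$, condition (5) gives $p(\Pi G_j)\le2\|G_j\|$. Therefore $p(y_j)\le1$. For $g\in H^2$, write
$$
F_jg=\Theta_jg+\frac{y_j}{h}\,P_{\mathcal T^\perp}g+\frac{P_{\mathcal T}g}{h}\,y_j .
$$
The first two terms lie in $\mathcal T^\perp=\sum_i\Theta_iH^2\subset V^\perp$, where $p\le\|\cdot\|$. By (6) and (9), the third has seminorm $\lesssim Q\|g\|$. Lemma A.4 now yields
$$
p(g)\lesssim Q\|g\|\qquad\text{whenever }g|_Z=0.\tag{17}
$$

**Step 6: removing the zeros outside $U$.** Fix $\zeta\in Z\setminus\Lambda$ and define
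$$
H_{ik}(z)=\frac{F_i(z_1,\dots,z_k,\zeta_{k+1},\dots,\zeta_d)-F_i(z_1,\dots,z_{k-1},\zeta_k,\dots,\zeta_d)}{b_{\zeta_k}(z_k)},\qquad\Delta_\zeta=\det(H_{ik}).
$$
Each $H_{ik}$ is holomorphic and bounded by $3$. It has degree at most $2D$ over the common denominator $\prod_jq_j\tilde q_j$. Hence $\|\Delta_\zeta\|_\infty\lesssim1$, and Lemma A.2 gives $\|\Delta_\zeta\|_{\mathcal A}\lesssim Q$.

Telescoping gives $F_i(z)=\sum_kH_{ik}(z)\,b_{\zeta_k}(z_k)$. At any other point of $Z$, the matrix $(H_{ik})$ thus has a nonzero null vector, so $\Delta_\zeta$ vanishes there. At $\zeta$ we have $H_{ik}(\zeta)=(1-|\zeta_k|^2)\partial_kF_i(\zeta)$, so $|\Delta_\zeta(\zeta)|=J(\zeta)$.

Let $u_\zeta=P_{V^\perp}k_\zeta$. Since $\zeta\notin U$, we have $u_\zeta(\zeta)=\|u_\zeta\|^2\ge K(\zeta)/2$. The function
$$
e_\zeta=\frac{\Delta_\zeta\,u_\zeta}{\Delta_\zeta(\zeta)\,\|u_\zeta\|^2}
$$
equals one at $\zeta$ and zero on the rest of $Z$. Because $u_\zeta\perp V$, (5) and (6) give
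$$
Q\|e_\zeta\|+p(e_\zeta)\lesssim\frac{Q}{J(\zeta)\sqrt{K(\zeta)}} .
$$

Now let $g$ vanish on $\Lambda$. Then $g-\sum_{\zeta\in Z\setminus\Lambda}g(\zeta)e_\zeta$ vanishes on $Z$, and $|g(\zeta)|\le\sqrt{K(\zeta)}\,\|g\|$. By (16) and (17),
$$
p(g)\lesssim Q\Big(1+\sum_{\zeta\in Z\setminus\Lambda}J(\zeta)^{-1}\Big)\|g\|\lesssim Q^{d+2}\|g\|.
$$
Restoring the factor from Step 1 gives the constant
$$
n^2Q^{d+2}=n^{2(d+1)^2}L^{d(d+2)}\lesssim n^{A_d}.
$$
This proves Theorem A.1. □

### A.4 Proof of constant-factor replacement

*Proof of Theorem 4.3.* Let $\mathcal F\neq\{0\}$ be a shift-stable ellipsoid, and put $\varepsilon=E(V,\mathcal F)+\theta\|\mathcal F\|$. The seminorm $p(g)=\varepsilon^{-1}\sup_{f\in\mathcal F}|\langle g,f\rangle|$ is admissible, and $p^2$ is a bounded quadratic form. Hence $p(g)^2-p(zg)^2=\|Ng\|^2$ for a bounded operator $N$.

Define $\Gamma g=(N(z^kg))_{k\ge0}$. Since $P_V(z^kg)\to0$, we have $\lim_kp(z^kg)\le\|g\|$. Telescoping gives
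$$
\|\Gamma g\|^2\le p(g)^2\le\|\Gamma g\|^2+\|g\|^2.\tag{18}
$$
The operator $\Gamma$ is a vector-valued Hankel operator: it intertwines multiplication by $z$ with the backward shift. For each finite Blaschke product $\psi$, the map $g\mapsto\Gamma(\psi g)$ is again Hankel. Von Neumann's inequality gives $\|\Gamma(\psi g)\|\le\|\Gamma g\|$.

We use the reproducing kernel thesis (Treil, 2015). There is an absolute constant $c_0$ such that every Hankel operator $\Gamma'$ from scalar $H^2(\mathbb D)$ into a Hilbert-valued sequence space satisfies
$$
\|\Gamma'\|\le c_0\sup_{\zeta\in\mathbb D}\|\Gamma'\hat k_\zeta\|.
$$

Construct a Blaschke product $B_*$ as follows. Start with $B_*=1$. While some $\zeta$ satisfies $\|P_V(B_*\hat k_\zeta)\|>1/(2c_0)$, multiply $B_*$ by $b_\zeta$. The vectors $B_*\hat k_\zeta$ selected at successive steps are orthonormal. By Bessel's inequality, the process stops after at most $4c_0^2n$ steps.

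Let $B$ be the Blaschke product whose zeros are the set $\Lambda$ of Theorem A.1. Let $M_k$ be the norm of $g\mapsto\Gamma(BB_*^kg)$. Then $M_0\lesssim n^{A_1}$ by (18). Splitting $B_*\hat k_\zeta$ into its components in $V^\perp$ and $V$ gives
$$
M_{k+1}\le c_0\Big(1+\frac{M_k}{2c_0}\Big)=c_0+\frac{M_k}2 .
$$
Thus $M_k\le2c_0+1$ for some $k\lesssim\log(2n)$ that does not depend on $\mathcal F$. By (18), $p(BB_*^kg)\lesssim\|g\|$ for all $g\in H^2$.

Perturb the zeros of $BB_*^k$ to make them distinct and nonzero, changing the product by at most $\theta$ in the uniform norm. By (5), this adds at most $\|g\|$ to the bound. The perturbed zeros define a Cauchy space $\mathcal R$ with $\lesssim n\log(2n)$ poles. Duality, as in Appendix A.1, gives $E(\mathcal R,\mathcal F)\lesssim\varepsilon$. It remains to take $\theta$ small in terms of $\eta$. □

### A.5 Proof of the ridge comparison

*Proof of Proposition 4.4.* Let $\delta(\xi)^2=\operatorname{dist}(x_\xi,AV)^2+\lambda$, and let $\mathcal J(y)$ denote the left side of the asserted inequality. To a tuple $(\xi^i)$ associate the vectors
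$$
v_i=\frac{x_{\xi^i}\oplus\sqrt\lambda\,e_i}{\delta(\xi^i)},
$$
where the $e_i$ are orthonormal. These vectors are independent, and each lies at distance one from $AV\oplus0$. Choose $\xi^1,\dots,\xi^m$ to maximize their Gram determinant.

Adjoin any $\xi^0\in\Xi$, and let $G$ be the Gram matrix of all $m+1$ vectors. By the Eckart–Young theorem, its $m+1-n$ smallest eigenvalues sum to at most $m+1$. Hence $\operatorname{tr}G^{-1}\ge(m+1-n)^2/(m+1)$. By Cramer's rule and maximality, $(G^{-1})_{00}$ is the largest diagonal entry of $G^{-1}$. Therefore
$$
\frac{\lambda+\mathcal J(x_{\xi^0})^2}{\delta(\xi^0)^2}=\operatorname{dist}\big(v_0,\operatorname{span}(v_1,\dots,v_m)\big)^2=\frac1{(G^{-1})_{00}}\le\Big(\frac{m+1}{m+1-n}\Big)^2 .
$$
Since $\mathcal J$ is a norm, integration against $\nu$ completes the proof. □

### A.6 Proof of the lower bounds

*Proof of Theorem 5.1(i).* It suffices to treat $d=1$. In higher dimensions, place the coefficients on the first coordinate axis. Shifts in the other directions annihilate the example, and Cauchy sums restrict to one-variable Cauchy sums on that axis.

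The Rudin–Shapiro signs $\epsilon_l$ satisfy $|\sum_{l\in I}\epsilon_le^{ilt}|\lesssim\sqrt{|I|}$ for every integer interval $I$ and real $t$. This follows from the bound on dyadic blocks (Rudin, 1959) by decomposing $I$ into such blocks.

Fix a large integer $L$ and put $t_i=(64L)^i$. Let the coefficient sequence $v_i$ be supported on $[Lt_i,2Lt_i)$, with value $\epsilon_l(Lt_i)^{-1/2}$ on the $l$-th subinterval of length $t_i$. The $v_i$ are orthonormal. Set
$$
V=\operatorname{span}(v_1,\dots,v_n),\qquad f=v_1+\dots+v_n .
$$

Given $\beta$, let $i\ge1$ be the least index with $\beta<2Lt_i$. Then $S^\beta v_k=0$ for $k<i$, and $\|S^\beta v_i\|\le1$. For $k>i$, the sequence $v_k$ has at most $L+1$ jumps, so
$$
\|S^\beta v_k-v_k\|^2\le8\beta/t_k\le4^{-(k-i)}.
$$
Summing the norms gives $\operatorname{dist}(S^\beta f,V)\le2$.

For an interval $I$, separate the complete subintervals from the two end pieces. This gives
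$$
\Big|\sum_{\alpha\in I}v_i(\alpha)e^{i\alpha t}\Big|\lesssim\sqrt{|I|/L}.
$$
Summation by parts then yields $|\langle S^\beta f,\hat k_\zeta\rangle|\lesssim nL^{-1/2}$ for all $\beta$ and $\zeta$.

A span $\mathcal R$ of at most $m$ kernels has the orthonormal basis $b_{\zeta_1}\cdots b_{\zeta_{l-1}}\hat k_{\zeta_l}$. By Lemma A.2, each Blaschke product here has $\mathcal A$-norm at most $2m$. Hence $\|P_{\mathcal R}f\|\lesssim m^{3/2}nL^{-1/2}$, uniformly in $\mathcal R$. Taking $L$ large gives $\operatorname{dist}(f,\mathcal R)\ge\sqrt n/2$. □

*Proof of Theorem 5.1(ii).* Let $f$ have arbitrary coefficients supported on $|\alpha|\le2k$. There are $\binom{k+d}{d}$ shifts with $|\beta|\le k$, and the remaining shifts are supported on $|\alpha|<k$. The span $V$ of all shifts of $f$ therefore has dimension at most $n=2\binom{k+d}{d}$.

The supremum in (3) vanishes for this $V$. So $f$ is a limit of Cauchy sums with $m=\lfloor Cn\rfloor$ terms. The polynomial map
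$$
(c_l,\zeta^l)_{l\le m}\mapsto\Big(\sum_lc_l(\zeta^l)^\alpha\Big)_{|\alpha|\le2k}
$$
thus has dense image, which forces $m(d+1)\ge\binom{2k+d}{d}$. Letting $k\to\infty$ gives $C\ge2^{d-1}/(d+1)$. □
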